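# A short proof of the asymptotic optimality of the modified rigid motion estimator of the $K$ function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stein, Quashnock and Loh (2000) showed that, for a Poisson process observed on $p$ line segments, no estimator of $K(t)$ in a large class improves on the mean squared error of the modified rigid motion estimator by more than $O(p^{-2})$. This note gives a self-contained proof based on a single covariance calculation. The unbiasedness constraint is applied to just two point processes, no variance is computed and no minimization problem is solved. The proof gives an explicit bound for every $p$ under weaker hypotheses. A supplementary argument improves the order to $p^{-3}$, which is sharp.

Key words: Reduced second moment function; edge correction; $U$-statistic; Gauss–Poisson process

AMS subject classifications: Primary 62M30; secondary 60G55.

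## 1. *Introduction*

For a stationary point process with intensity $\lambda$, the mean number of further events within distance $t$ of a typical event is written $\lambda K(t)$. For a Poisson process on the line, $K(t)=2t$. The usual estimators of $K(t)$ are sums over pairs of observed events, weighted to make up for the pairs lost at the edges of the window (Ripley 1988). Many weights accomplish this, and it is natural to ask which is best.

Stein (1993) proposed taking the rigid motion weight of Ohser and Stoyan (1981) and subtracting a centered sum over single events. He proved this estimator asymptotically optimal for a Poisson process in one growing window. Stein, Quashnock and Loh (2000), hereafter SQL, were led by a catalog of quasar absorbers to study a growing number of bounded segments. Their Proposition 1, the optimality theorem for that setting, is the result proved here.

The proof indicated in SQL, which is the only one I know of, rests on three results that they quote from Stein (1993). The first finds the best single-event correction for an arbitrary weight. The second gives the variance of the corrected statistic for a fixed number of events. The third shows that the rigid motion weight has the smallest integrated square among all unbiased weights. One then estimates the terms of the variance formula for both estimators and averages over the number of events.

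The present proof keeps the conditioning on the number of events, but invokes none of the three results. It computes only the covariance between the modified estimator and its difference from a competitor. The competitor's single-event correction drops out of this covariance, so it need not be optimized. The leading term vanishes because the competitor must be unbiased for a particular process of pairs, whose separations have density proportional to the rigid motion weight itself.

The tools are classical. Establishing optimality through covariances with unbiased estimators of zero goes back to Lehmann and Scheffé (1950) and Rao (1952). The orthogonality of a doubly centered pair sum to single-event sums comes from the theory of $U$-statistics (Hoeffding 1948). It underlies Stein's modification and the estimator of Landy and Szalay (1993), and Szapudi and Szalay (1999) compute covariances of such sums. The process of pairs is a Gauss–Poisson process (Newman 1970, Milne and Westcott 1972).

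Section 2 defines the estimators. Section 3 contains the whole proof of the theorem and then states the refinement to order $p^{-3}$, which is proved in the appendix. Section 4 shows that a similar covariance argument gives SQL's comparison of three estimators for mixed Poisson processes.

## 2. *Methodology*

Fix $t>0$. Simple stationary point processes $M_1,\ldots,M_p$ on $\mathbb R$, with a common law of intensity $\lambda$, are observed on $[0,Q_1],\ldots,[0,Q_p]$. Let $D=\bigcup_j[0,Q_j]\times\{j\}$, which has Lebesgue measure $Q_+=\sum_jQ_j$, and let $Z_1,\ldots,Z_N\in D$ be the observed events. Integrals without limits are over the whole domain of the integrand. For a symmetric function $\phi$ on $D\times D$, put
$$
T(\phi)=\sum_{i\ne j}\phi(Z_i,Z_j),\qquad W(\phi)=\frac{Q_+T(\phi)}{N(N-1)}\quad(N\ge2).
$$
The estimators to be compared equal 0 when $N\le1$ and are otherwise given by
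$$
\Theta(\phi,g)=W(\phi)-\frac{Q_+}{N(N-1)}\sum_{i=1}^N\left\{g(Z_i,N)-\frac1{Q_+}\int g(u,N)\,du\right\}.
$$
Both $\phi$ and $g$ may depend on $p$. The conditions in SQL are as follows.

- (A) $\phi(u,v)=0$ when $u$ and $v$ lie on different segments.
- (B) $\phi$ is bounded, uniformly in $p$.
- (C) $ET(\phi)=\lambda^2Q_+K(t)$, whatever the reduced second moment function $K$ of the processes.
- (D) $0<\inf_jQ_j\le\sup_jQ_j<\infty$.

Let $U(s)=\sum_j(Q_j-|s|)^+$ and suppose that $U(t)>0$. Set $w(s)=Q_+/U(s)$ for $|s|\le t$ and $w(s)=0$ otherwise, and let $c=\int w$. The rigid motion weight and its marginal are
$$
\phi^R\big((x,j),(y,k)\big)=w(x-y)1\{j=k\},\qquad h(u)=\int\phi^R(u,v)\,dv .
$$
These definitions give
$$
0\le h\le c\le 2tQ_+/U(t), \tag{1}
$$
and the substitution $s=x-y$ gives
$$
\iint\phi^R=\int wU=2tQ_+,\qquad \iint(\phi^R)^2=\int w^2U=cQ_+. \tag{2}
$$

The modified rigid motion estimator is $\hat K_R=\Theta(\phi^R,g^R)$, where $g^R(u,n)=2(n-1)h(u)/Q_+$. Since $\int h=2tQ_+$, for $N\ge2$ it equals $W(\phi^R)-2N^{-1}\sum_ih(Z_i)+4t$. Equivalently,
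$$
\hat K_R-2t=W(\psi),\qquad \psi(u,v)=\phi^R(u,v)-\frac{h(u)+h(v)-2t}{Q_+}. \tag{3}
$$
The function $\psi$ is bounded and symmetric, and $\int\psi(u,v)\,dv=0$ for every $u$.

## 3. *Optimality under the Poisson model*

Let $E_\lambda$ denote expectation when the $M_j$ are independent Poisson processes of intensity $\lambda$. As in SQL, assume throughout that $E_\lambda\sum_i|g(Z_i,N)|<\infty$, so that $g(\cdot,n)$ is integrable for every $n\ge1$. The gain from using $\Theta=\Theta(\phi,g)$ in place of $\hat K_R$ is
$$
\Gamma=E_\lambda(\hat K_R-2t)^2-E_\lambda(\Theta-2t)^2 .
$$
By (3), $\hat K_R$ is bounded, so $\Gamma$ is well defined, although it may be $-\infty$. The second assertion below is Proposition 1 of SQL.

**Proposition 1.** *If $U(t)>0$ and $\phi$ is integrable and satisfies* (C), *then*
$$
\Gamma\le\frac{96\,t}{\lambda^2Q_+^2\,U(t)}\iint|\phi| . \tag{4}
$$
*In particular, if* (A)–(D) *hold and $p^{-1}U(t)$ is bounded away from 0 as $p\to\infty$, then $p^2\Gamma$ is bounded from above.*

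**Proof.** Put $\delta=\phi-\phi^R$. The first step is to show that
$$
\iint\delta=0,\qquad\iint\phi^R\delta=0. \tag{5}
$$
Condition (C) for independent Poisson processes says that $\iint\phi=2tQ_+$. Next, take a Poisson process of intensity $\lambda/2$ and give each of its events a partner, displaced independently according to the even density $w/c$. The resulting process is simple and stationary with intensity $\lambda$. Ordered pairs $(x,y)$ of events from different couples have mean density $\lambda^2$, and those from the same couple have mean density $\lambda w(x-y)/c$. Thus $\lambda^2K(t)=2t\lambda^2+\lambda$, and (C) for $p$ independent copies of this process reads
$$
\lambda^2\iint\phi+\frac\lambda c\iint\phi^R\phi=Q_+(2t\lambda^2+\lambda).
$$
Hence $\iint\phi^R\phi=cQ_+$. Subtracting (2) gives (5).

Now return to the Poisson model, and let $E_n$ denote expectation given $N=n\ge2$. The events, listed in random order, are then independent and uniform on $D$. The difference between the two estimators has the form
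$$
\Delta=\Theta-\hat K_R=W(\delta)+\sum_{i=1}^nb(Z_i)
$$
with $b$ integrable. Since $\psi$ integrates to zero in each variable, $\psi(Z_1,Z_2)$ is orthogonal to every term of $\Delta$ that omits $Z_1$ or $Z_2$. Only the terms in $\delta(Z_1,Z_2)$ and $\delta(Z_2,Z_1)$ remain. By exchangeability, therefore,
$$
E_n\{W(\psi)\Delta\}=Q_+E_n\{\psi(Z_1,Z_2)\Delta\}=\frac{2}{n(n-1)}\iint\psi\delta . \tag{6}
$$
By (3) and (5), $\iint\psi\delta=-2Q_+^{-1}\iint h(u)\delta(u,v)\,du\,dv$. Squaring $\Theta-2t=W(\psi)+\Delta$ then gives
$$
E_n(\hat K_R-2t)^2-E_n(\Theta-2t)^2=\frac{8}{n(n-1)Q_+}\iint h(u)\delta(u,v)\,du\,dv-E_n\Delta^2. \tag{7}
$$
By (1) and $\delta\le|\phi|$, the right side is at most $16t\iint|\phi|\big/\{n(n-1)U(t)\}$.

The two estimators agree when $N\le1$, and $N$ is Poisson with mean $\mu=\lambda Q_+$. Since $(n+1)(n+2)\le6n(n-1)$ for $n\ge2$,
$$
\sum_{n\ge2}\frac{P(N=n)}{n(n-1)}\le6\sum_{n\ge2}\frac{e^{-\mu}\mu^n}{(n+2)!}\le\frac6{\mu^2}, \tag{8}
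$$
which proves (4). Finally, (A), (B) and (D) give $\iint|\phi|\le\sup|\phi|\sum_jQ_j^2=O(p)$, while $Q_+\ge U(t)\ge\epsilon p$ for some $\epsilon>0$ and all large $p$. The right side of (4) is then $O(p^{-2})$. $\square$

Conditions (A), (B) and (D) entered only in the last step. For a nonnegative weight they can be dropped, since then $\iint|\phi|=2tQ_+$ and (4) becomes $\Gamma\le192t^2/\{\lambda^2Q_+U(t)\}$. The second identity in (5) is the first-order condition for Stein's minimization of $\iint\phi^2$, obtained here directly as an instance of (C).

The proof discarded the term $E_n\Delta^2$ in (7). Keeping it removes the need for uniformity in (B) and gains a factor of $p$.

**Proposition 2.** *Let $Q^*=\max_{j\le p}Q_j$. If $U(t)>0$, $Q_+>2Q^*$ and $\phi$ is bounded and satisfies* (A) *and* (C), *then*
$$
\Gamma\le\frac{48\,Q^*}{\lambda^2Q_+^3(Q_+-2Q^*)}\int(h-2t)^2. \tag{9}
$$
*If* (D) *holds and $p^{-1}U(t)$ is bounded away from 0, this bound is $O(p^{-3})$. If all $Q_j$ equal some $Q>t$, there is a sequence of estimators satisfying* (A)–(C) *for which $\liminf p^3\Gamma>0$.*

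The bound (9) does not depend on $\phi$ or $g$. The last assertion shows that $\hat K_R$ need not be exactly optimal, so some remainder is unavoidable.

## 4. *A comparison for non-Poisson processes*

SQL also compare $\hat K_R$ with the unmodified estimator $\tilde K_R=W(\phi^R)$ and with an estimator $\breve K_R$ based on Picka (1996). The latter is obtained from $\tilde K_R$ by replacing $N$ in the denominator by $\sum_ih(Z_i)/(2t)$. In their model, all $Q_j$ equal $Q>t$, and the $M_j$ are conditionally independent Poisson processes with iid positive intensities $\Lambda_j$, where $E\Lambda_1^4<\infty$. Then $\lambda=E\Lambda_1$ and $K(t)=2t\kappa$, where $\kappa=E\Lambda_1^2/\lambda^2\ge1$. Their comparison evaluates a full $3\times3$ covariance matrix, most of which can be avoided.

Put $a=h-2t$. With equal lengths, $a$ is the same continuous function on every segment and does not depend on $p$:
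$$
a(x)=\int_0^Q\frac{Q\,1\{|x-y|\le t\}}{Q-|x-y|}\,dy-2t. \tag{10}
$$
It has integral zero, and it is not constant because $a(x)>a(0)$ for $0<x<Q-t$. Hence $J=\int_0^Qa^2>0$.

Let $N_j$, $\Phi_j$ and $H_j$ be the contributions of segment $j$ to $N$, $T(\phi^R)$ and $\sum_ia(Z_i)$. These triples are iid with finite second moments. Moreover, $\hat K_R=\tilde K_R-2\sum_jH_j/N$ and $\sum_ih(Z_i)/(2t)=N+\sum_jH_j/(2t)$. By the central limit theorem and the delta method, the errors of $\tilde K_R$, $\hat K_R$ and $\breve K_R$, multiplied by $\lambda Qp^{1/2}$, have centered normal limits. The limiting variances $\tilde V_R$, $\hat V_R$ and $\breve V_R$ are the variances of
$$
Y_\theta=\Phi_1/\lambda-2K(t)N_1-2\theta H_1
$$
at $\theta=0$, $1$ and $\kappa$, respectively.

Given $N_1$, the events on the first segment are independent and uniform, so
$$
E(H_1\mid N_1)=0,\qquad EH_1^2=\lambda J,\qquad E(\Phi_1H_1)=\frac{2E\{N_1(N_1-1)\}}{Q^2}\int_0^Qha=2\kappa\lambda^2J .
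$$
It follows that $Y_\kappa$ is uncorrelated with $H_1$, so that $\operatorname{var}Y_\theta=\operatorname{var}Y_\kappa+4\lambda J(\kappa-\theta)^2$. In particular,
$$
\tilde V_R-\hat V_R=4\lambda J(2\kappa-1)>0,\qquad \hat V_R-\breve V_R=4\lambda J(\kappa-1)^2\ge0,
$$
and the second difference vanishes exactly when $\Lambda_1$ is constant. These are equations (15) and (16) of SQL, in whose notation $J=4Q^3\{\gamma(t/Q)-t^2/Q^2\}$.

## 5. *Summary*

Two facts account for the optimality of $\hat K_R$. Its error is a doubly centered pair sum, which under the Poisson model is orthogonal to every single-event correction. Its weight is proportional to the excess pair density of a stationary process, and so is orthogonal to every change of weight that preserves unbiasedness. Together they give the identity (7), from which the theorem of SQL follows by dropping a square.

## Appendix. *Proof of Proposition 2*

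Retain the notation of Section 3, and put $a=h-2t$ and $k(u)=\int\delta(u,v)\,dv$. By (5), $\int k=0$. Hence the bounded symmetric function
$$
\bar\delta(u,v)=\delta(u,v)-\{k(u)+k(v)\}/Q_+
$$
integrates to zero in each variable, and (6) holds with $\bar\delta$ in place of $\psi$. The statistic $W(\bar\delta)=W(\delta)-2n^{-1}\sum_ik(Z_i)$ has the same form as $\Delta$, so (6) gives the same value for $E_n\{W(\bar\delta)\Delta\}$ and $E_nW(\bar\delta)^2$. Expanding $E_n\{\Delta-W(\bar\delta)\}^2\ge0$ yields
$$
E_n\Delta^2\ge E_nW(\bar\delta)^2=\frac2{n(n-1)}\left(\iint\delta^2-\frac2{Q_+}\int k^2\right). \tag{11}
$$
By (A) and the Cauchy–Schwarz inequality, $\int k^2\le Q^*\iint\delta^2$. Also $\int hk=\int ak$. The right side of (7) is therefore at most
$$
\frac2{n(n-1)Q_+}\int\left(4ak-\frac{Q_+-2Q^*}{Q^*}\,k^2\right)\le\frac{8Q^*}{n(n-1)Q_+(Q_+-2Q^*)}\int a^2,
$$
by completing the square. Averaging with (8) gives (9). When (D) holds and $p^{-1}U(t)$ is bounded away from 0, (1) shows that $a$ is uniformly bounded. Then $\int a^2=O(p)$, and the bound is $O(p^{-3})$.

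For the last assertion, let all $Q_j$ equal $Q>t$, so that $a$ is given by (10). For $0\le s\le t$, let $m(s)$ be the average of $a(x)+a(x+s)$ over $x\in[0,Q-s]$. Define
$$
\eta(x,y)=\{a(x)+a(y)-m(|x-y|)\}\,1\{|x-y|\le t\}
$$
for two points on the same segment, and $\eta=0$ otherwise. This function is bounded, continuous near the diagonal and not constant on the diagonal. Thus $\sigma^2=\int_0^Q\int_0^Q\eta^2$ is positive, and it does not depend on $p$.

By construction, $\eta$ integrates to zero along every line $y-x=s$. In the coordinates $(x,s)$, the mean measure of ordered pairs of distinct events of a stationary process has the form $dx\,\nu(ds)$, with $\nu([-t,t])=\lambda^2K(t)$. Hence $ET(\eta)=0$ and $ET(\phi^R)=\int wU\,d\nu=\lambda^2Q_+K(t)$. The weight $\phi=\phi^R+\eta/Q_+$ therefore satisfies (A)–(C).

For this weight, $\delta=\eta/Q_+$. On each segment $\eta$ is orthogonal to every bounded function of $x-y$, so
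$$
2\iint h(u)\delta(u,v)\,du\,dv=\frac{p\sigma^2}{Q_+},\qquad\iint\delta^2=\frac{p\sigma^2}{Q_+^2}.
$$
Take $g(u,n)=2(n-1)\{h(u)+k(u)\}/Q_+$, so that $\Delta=W(\bar\delta)$. By the equality in (11), the right side of (7) is at least
$$
\frac{2p\sigma^2}{n(n-1)Q_+^2}
$$
for every $n\ge2$. Since $Q_+=pQ$ and $P(2\le N\le2\lambda Q_+)\to1$, it follows that $\liminf p^3\Gamma>0$. $\square$
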